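# A Converse Theorem for Information Monotone Valuations of Income Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valuations of random income streams on finite scenario trees are considered. They are assumed to be continuous in the scenario probabilities and strictly increasing in a sure final payment. A valuation is information monotone if a finer filtration never lowers it. Optimal values of planning problems have this property.

We prove a converse. If an information monotone valuation is time consistent at the first date, then the value of everything after that date is, in a suitable utility scale, the optimal value of a multistage expected utility problem, possibly with hard constraints. In the same scale the first period accepts every fair gamble. These two conditions are also sufficient. No independence axiom, differentiability, concavity or translation equivariance is assumed.

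For coherent valuations that are time consistent at every date, information monotonicity forces a sum of expected conditional one-period functionals. Adding comonotone additivity and impatience characterizes the mixtures of the functionals of Pflug and Ruszczyński.

## 1 Motivation

Two income streams with the same distribution need not be equally risky, because the owner of one may learn sooner what she will receive. Pflug and Ruszczyński [18] constructed a valuation that detects this difference. Their decision maker fixes consumption one period ahead and pays a penalty for shortfalls. The value of a stream is the best expected present value she can achieve. A finer filtration permits more plans, so it cannot lower the value. This property is now called *information monotonicity* [17].

Much of the later literature starts from another requirement, *time consistency*: whatever lies beyond a given date should matter only through its value at that date. This leads to backward recursions with nonlinear one-step functionals [1, 20]. The functional of [18] is time consistent in this sense too, but the usual recursions are not information monotone. In Artzner's coin tossing example, which motivates [18], nested conditional value-at-risk prefers the less predictable stream (Example 1).

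Is a planning problem just one way of giving value to information, or is there no other? We show that under time consistency there is no other, except in the first period. We work on finite scenario trees, with valuations that are continuous in the probabilities and strictly increasing in a sure final payment. Theorem 2 states that such a valuation, if time consistent at date 1, is information monotone exactly when there is a utility scale with two properties:

- the value at date 1 is the optimal value of a multistage expected utility problem;
- the valuation at date 0 accepts every gamble on this value that is fair in that scale.

The scale may depend on the first income. The planning problem has an abstract decision set and may contain hard constraints. Time consistency is needed at one date only. Expected utility does not occur among the hypotheses, so the main task is to construct the scale.

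Within this class the theorem has three consequences. Aversion to small risks that are resolved at date 1 must be of second order at almost every wealth level (Theorem 3). Time consistency at every date yields a Bellman equation with ordinary expectations (Theorem 4). In the coherent case, the additive structure of the functional of [18] is forced, and two further axioms single out its mixtures (Theorems 5 and 6).

The compatibility of the two requirements was studied by Kovacevic and Pflug [10]. They gave a criterion for additive compositions of positively homogeneous mappings, settled the case of distortion functionals, and found a sufficient condition without homogeneity. Kupper and Schachermayer [12] showed that relevant, time consistent, law invariant monetary risk measures, which ignore the timing of information, are entropic. Beiglböck, Pesenti and Sylvestre [1] prove this for finite horizons.

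In decision theory, information monotonicity is known as preference for early resolution of uncertainty. Kreps and Porteus [11] characterized it when every stage is an expected utility. Ergin and Sarver [5] obtained a representation by hidden actions in two periods, assuming independence at the first stage. Sarver [21] derived a recursion related to that of Theorem 4 from an axiom of mixture aversion. The closest precursor of Theorem 2 is the work of Grant, Kajii and Polak [6, 7]. They show that a preference for information does not imply expected utility, and for smooth preferences over two-stage lotteries they characterize it by the convexity of all Gateaux derivatives. Theorem 2 replaces this family of local conditions by a single scale, needs no derivatives, and holds for any horizon.

Section 2 contains the definitions and a description of planning values. The scale is constructed in section 3, and the main theorem is proved in section 4. Section 5 treats consistency at every date and section 6 the coherent case. The examples in section 7 show that continuity and consistency cannot be dropped, and that the first period is a true exception.

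## 2 Valuations and planning problems

For a set $Z$, let $\mathcal P(Z)$ be the convex set of probability laws on $Z$ with finite support. A *model* of horizon $T$ consists of a finite probability space $(\Omega,\mathbb P)$, a filtration $\mathbb F=(\mathcal F_1,\dots,\mathcal F_T)$ and real incomes $I=(I_1,\dots,I_T)$, where $I_t$ is $\mathcal F_t$-measurable. The $\sigma$-algebra $\mathcal F_0$ is trivial. All random variables in this paper take finitely many values.

A model is summarized by its *nested distribution* [16], or temporal lottery [11]. Let $\mathcal N_0$ be a single point and put
$$\mathcal N_T=\mathcal P(\mathbb R\times\mathcal N_{T-1}).$$
The nested distribution of a model is the law of $(I_1,\xi)$. Here $\xi$ is, on each atom $B$ of $\mathcal F_1$ of positive probability, the nested distribution of $(I_2,\dots,I_T)$ under $\mathbb P(\cdot|B)$ and $(\mathcal F_2,\dots,\mathcal F_T)$.

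Every element of $\mathcal N_T$ arises from a model. A mixture $(1-p)\mu_0+p\mu_1$ arises when a coin selects one of two models and its outcome is announced at date 1.

A *valuation* is a function $U:\mathcal N_T\to\mathbb R$ that increases strictly when a positive constant is added to $I_T$. We also write $U(I,\mathbb F)$, or $U(I)$. For $T\ge2$, the *continuation* of $U$ after the income $x$ is
$$U_x(\xi)=U(\delta_{(x,\xi)}),\qquad \xi\in\mathcal N_{T-1}.$$
It is a valuation of horizon $T-1$. By iteration we define $U_x$ for every history $x=(x_1,\dots,x_t)$ with $t<T$.

**Definition 1** A valuation $U$ is

- *continuous*, if for fixed $(\Omega,\mathbb F,I)$ it is a continuous function of $\mathbb P$ on the closed simplex $\mathcal P(\Omega)$;
- *information monotone*, if $U(I,\mathbb F)\le U(I,\mathbb G)$ whenever $\mathcal F_t\subseteq\mathcal G_t$ for all $t$;
- *consistent at date 1*, if $U_{x_k}(\xi_k)\le U_{x_k}(\xi_k')$ for all $k$ implies
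$$U\Big(\sum_k p_k\delta_{(x_k,\xi_k)}\Big)\le U\Big(\sum_k p_k\delta_{(x_k,\xi_k')}\Big)$$
for every probability vector $(p_k)$, where the atoms need not be distinct;
- *consistent at every date*, if $U$ and all its continuations of horizon at least 2 are consistent at date 1.

Consistency allows the current income and the continuation value to enter separately, rather than through their sum. It also allows arbitrary dependence on past incomes.

Continuations inherit continuity and information monotonicity. A continuous valuation is continuous on every line segment in $\mathcal N_T$, so its range is an interval. This interval is open, because a valuation has no largest and no smallest value.

**Definition 2** A function $W:\mathcal N_T\to\mathbb R$ is a *planning value* if there are a set $A$ and a function $f:A^T\times\mathbb R^T\to[-\infty,\infty)$ such that, in every model,
$$W(I,\mathbb F)=\sup\big\{\mathbb E f(a_1,\dots,a_T;I_1,\dots,I_T):\ a_t\text{ is }\mathcal F_{t-1}\text{-measurable}\big\}. \tag{1}$$

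The function $f$ does not depend on the model. Its value $-\infty$ expresses constraints. For one period, the following lemma goes back to Machina [14]. Its extension to several periods uses the idea of the revelation principle [15].

**Lemma 1** *A function $W:\mathcal N_T\to\mathbb R$ is a planning value if and only if it is information monotone and convex on $\mathcal N_T$. In this case $A$ and $f$ can be chosen so that the supremum in (1) is attained.*

**Proof.** A planning value is information monotone, since a finer filtration admits more policies. It is convex, since a policy for a mixture of two models restricts to a policy for each of them.

For the converse, let $Z=\mathbb N^{T-1}\times\mathbb R^T$, with coordinates $(n_1,\dots,n_{T-1};x_1,\dots,x_T)$. A law $\sigma\in\mathcal P(Z)$ defines a model with incomes $x_t$, in which the coordinates with index at most $t$ are known at date $t$. Let $G(\sigma)$ be the value of $W$ for this model.

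The function $G$ is convex. Indeed, realize $(1-p)\sigma_0+p\sigma_1$ by tossing a coin. Announcing the coin at date 1 does not lower $W$, and it produces the mixture of the two nested distributions. By the convexity of $W$, the value is then at most $(1-p)G(\sigma_0)+pG(\sigma_1)$.

Let $\Gamma$ be the set of all $g:Z\to[-\infty,\infty)$ such that $\int g\,d\sigma\le G(\sigma)$ for every $\sigma$. For each $\sigma$, some $g\in\Gamma$ gives equality. To see this, note that $\sigma$ lies in the relative interior of the simplex $\mathcal P(\operatorname{supp}\sigma)$. So $G$ has a supporting affine function on this simplex at $\sigma$. It defines $g$ on $\operatorname{supp}\sigma$, and we put $g=-\infty$ elsewhere.

Now take any model, any $g\in\Gamma$ and any $\mathcal F_t$-measurable variables $n_t$ with values in $\mathbb N$. They generate, together with $I$, a subfiltration of $\mathbb F$. Hence
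$$\mathbb E g(n;I)\le G(\operatorname{Law}(n;I))\le W(I,\mathbb F).$$
If $n_t$ numbers the atoms of $\mathcal F_t$ for each $t<T$, the two nested distributions coincide, and the second inequality is an equality. The first is an equality for a suitable $g$. Thus (1) holds with the decisions $a_1=g$ and $a_{t+1}=n_t$. Formally, $A=\Gamma\cup\mathbb N$, and $f=-\infty$ for decisions that are not of this form. ∎

Convexity is not invariant under increasing transformations, so it is not a property of the ranking of income streams. We now show that the ranking nevertheless produces it.

## 3 The utility scale

A *scale* on an open interval $J$ is a continuous, strictly increasing function $u:J\to\mathbb R$.

Let $C$ be a convex set, and let $\Psi:C\to\mathbb R$ be continuous on every line segment. Assume that its range $J$ is an open interval. In the application, $\Psi$ will be a continuation. We consider a relation $v\preceq\rho$ between values $v\in J$ and lotteries $\rho\in\mathcal P(J)$, read as "$\rho$ is accepted in exchange for $v$". We require:

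- **(R1)** $v\preceq\delta_w$ if and only if $v\le w$.
- **(R2)** If $v\preceq\sum_kp_k\delta_{v_k}$ and $v_k\preceq\rho_k$ for all $k$, then $v\preceq\sum_kp_k\rho_k$. The $v_k$ need not be distinct.
- **(R3)** The set $\{q\in[0,1]:v\preceq(1-q)\delta_a+q\delta_b\}$ is closed for all $v,a,b\in J$.
- **(R4)** $\Psi((1-p)\xi_0+p\xi_1)\preceq(1-p)\delta_{\Psi(\xi_0)}+p\delta_{\Psi(\xi_1)}$ for all $\xi_0,\xi_1\in C$ and $0<p<1$.

Condition (R4) says that it is acceptable to learn which of two alternatives will apply.

**Theorem 1** *Under (R1)–(R4) there is a scale $u$ on $J$ such that*

*(a) $u\circ\Psi$ is convex;*

*(b) $v\preceq\rho$ whenever $u(v)\le\int u\,d\rho$;*

*(c) every nondecreasing $w:J\to\mathbb R$ for which $w\circ\Psi$ is convex is a convex function of $u$.*

*Properties (a) and (c) determine $u$ from $\Psi$, up to an increasing affine transformation.*

A function with convex sublevel sets need not be convex in any scale; de Finetti [4] and Kannai [9] study when it is. Debreu [3] showed that if such a scale exists, there is an extreme one, as in (c). Here existence has to be derived from the relation $\preceq$, together with (b). We imitate the construction of the scale function of a one-dimensional diffusion from its exit probabilities [8].

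**Proof.** *Step 1: exit probabilities.* A *move* from $v\in J$ is a lottery of one of two kinds. A *rise* is $\delta_w$ with $w\ge v$. A *split* is a lottery on the right of (R4) for which the left side equals $v$.

A *scheme* from $v$ is a finite tree whose nodes are labelled with points of $J$. The root has label $v$, and the successors of each nonterminal node form a move from its label. The *result* of the scheme is the law of the label of the leaf that is reached. The one-node tree is a scheme. By (R1), (R2), (R4) and induction on the depth, $v\preceq\rho$ for the result $\rho$ of every scheme from $v$.

For $a<b$ in $J$ and $v\in[a,b]$, put
$$\pi_{ab}(v)=\inf\big\{\rho((a,b]):\ \rho\text{ is the result of a scheme from }v,\ \ \rho((b,\infty))=0\big\}.$$
Then $0\le\pi_{ab}\le1$ and $\pi_{ab}(a)=0$. Since a scheme may begin with a rise, $\pi_{ab}$ is nondecreasing.

Adding a rise at each leaf turns any $\rho$ in this infimum into $(1-q)\delta_a+q\delta_b$ with $q=\rho((a,b])$. So (R3) gives
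$$v\preceq(1-\pi_{ab}(v))\,\delta_a+\pi_{ab}(v)\,\delta_b. \tag{2}$$
Moreover,
$$\pi_{ab}(v)>0\ \text{ for }v>a,\qquad\pi_{ab}(v)<1\ \text{ for }v<b. \tag{3}$$
The first inequality follows from (2) and (R1). For the second, let $a<v<b$ and choose $\xi_0,\xi_1$ with $\Psi(\xi_0)=a$ and $\Psi(\xi_1)=b$. By continuity, $\Psi((1-p)\xi_0+p\xi_1)=v$ for some $p\in(0,1)$. This split shows that $\pi_{ab}(v)\le p$.

*Step 2: stopping a scheme.* Let $a'<b'$ in $J$, and let $S$ be a scheme from $v\in[a',b']$. We claim that there is a scheme $S'$ from $v$ with two properties. All its leaves have labels in $[a',b']$. The result of $S$ can be obtained by attaching further schemes only to leaves of $S'$ labelled $a'$ or $b'$.

We use induction on the depth of $S$. If $S$ has one node, or if $v\in\{a',b'\}$, take for $S'$ the one-node tree. Otherwise consider the first move of $S$.

Suppose it is a rise to $w$. If $w\le b'$, keep it and apply the induction hypothesis to the rest of $S$. If $w>b'$, let $S'$ be the rise to $b'$. Attach to its leaf the rise to $w$, followed by the rest of $S$.

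Suppose it is a split of $\xi_p$ into $\xi_0$ and $\xi_1$, where $\xi_s=(1-s)\xi_0+s\xi_1$. Let $S_0,S_1$ be the two subschemes that follow. Let $s_0$ be the largest $s\in[0,p)$ with $\Psi(\xi_s)\in\{a',b'\}$, and put $s_0=0$ if there is none. Let $s_1$ be the smallest such $s\in(p,1]$, and put $s_1=1$ if there is none. By continuity these numbers are well defined, and $\Psi(\xi_{s_0}),\Psi(\xi_{s_1})\in[a',b']$.

Let $S'$ begin with the split of $\xi_p$ into $\xi_{s_0}$ and $\xi_{s_1}$. For $j=0,1$ proceed as follows.

- If $s_j=j$, apply the induction hypothesis to $S_j$.
- Otherwise the new node has label $a'$ or $b'$, and we make it a leaf of $S'$. We attach to it the split of $\xi_{s_j}$ into $\xi_0$ and $\xi_1$, followed by $S_0$ and $S_1$.

All these splits preserve the mean of the parameter $s$. Hence the results of $S_0$ and $S_1$ receive the total weights $1-p$ and $p$, as they do in $S$. This proves the claim.

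*Step 3: the Markov identity.* For $a\le a'\le v\le b'\le b$ with $a'<b'$ we show that
$$\pi_{ab}(v)=\pi_{ab}(a')+\big(\pi_{ab}(b')-\pi_{ab}(a')\big)\,\pi_{a'b'}(v). \tag{4}$$
Take a scheme from $v$ with result $(1-q)\delta_{a'}+q\delta_{b'}$, where $q$ is close to $\pi_{a'b'}(v)$. Attach to its leaves nearly optimal schemes for $\pi_{ab}(a')$ and $\pi_{ab}(b')$. This proves "$\le$".

Conversely, let $S$ be a scheme from $v$ whose result $\rho$ has no mass above $b$. Let $\rho'$ be the result of the scheme $S'$ of Step 2. The attached schemes have no leaves above $b$. So one that starts at $y\in\{a',b'\}$ ends in $(a,b]$ with probability at least $\pi_{ab}(y)$. A leaf of $S'$ in $(a',b')$ lies in $(a,b]$, and $1\ge\pi_{ab}(b')$. Therefore
$$\rho((a,b])\ge\rho'(\{a'\})\,\pi_{ab}(a')+\rho'((a',b'])\,\pi_{ab}(b').$$
Since $\rho'((a',b'])\ge\pi_{a'b'}(v)$ and $\pi_{ab}(b')\ge\pi_{ab}(a')$, we obtain "$\ge$" in (4).

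*Step 4: the scale.* By (4), $\pi_{ab}(b)=\pi_{ab}(b)^2$. So $\pi_{ab}(b)=1$ by (3). For $a\le v<w\le b$, (4) and (3) give
$$\pi_{ab}(v)=\pi_{ab}(w)\,\pi_{aw}(v)<\pi_{ab}(w).$$
Thus $\pi_{ab}$ is strictly increasing. By (4), its restriction to $[a',b']$ is an increasing affine transform of $\pi_{a'b'}$.

Exhaust $J$ by increasing compact intervals containing two fixed points, and normalize the corresponding functions affinely to have the values 0 and 1 at these points. The normalized functions extend one another. They define a strictly increasing $u:J\to\mathbb R$ with
$$\pi_{ab}(v)=\frac{u(v)-u(a)}{u(b)-u(a)}. \tag{5}$$

Consider a split $(1-p)\delta_{v_0}+p\delta_{v_1}$ from $v$, and choose $[a,b]$ containing $v,v_0,v_1$. Attaching nearly optimal schemes gives $\pi_{ab}(v)\le(1-p)\pi_{ab}(v_0)+p\pi_{ab}(v_1)$. By (5), this proves (a).

Next let $\Psi(\xi_0)=a<b=\Psi(\xi_1)$. The convex function $s\mapsto u(\Psi(\xi_s))$ is continuous on $(0,1)$, so its image is an interval. The values $\Psi(\xi_s)$, $0<s<1$, cover $(a,b)$. Hence $u$ has no jump in $(a,b)$, and $u$ is a scale.

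To prove (b), we may assume by (R1) and (R2) that $u(v)=\int u\,d\rho$. For one atom the assertion is (R1), and for two atoms it follows from (2) and (5). In general write $\rho=(1-q)\delta_a+q\rho_1$, where $a$ is the smallest atom and $\rho_1$ carries the others. Put $b=u^{-1}(\int u\,d\rho_1)$. Then $v\preceq(1-q)\delta_a+q\delta_b$, and $b\preceq\rho_1$ by induction on the number of atoms. Now (R2) gives $v\preceq\rho$.

Finally let $w$ be as in (c). The inequality $w(v)\le\int w\,d\rho$ holds for every move from $v$, hence for every result of a scheme from $v$. It follows that
$$w(v)\le(1-\pi_{ab}(v))\,w(a)+\pi_{ab}(v)\,w(b),$$
which by (5) means that $w\circ u^{-1}$ is convex. Two scales with (a) and (c) are increasing convex functions of each other, hence affinely related. ∎

Symmetries of $\Psi$ pass to the scale.

**Lemma 2** *In Theorem 1, suppose that for all $k>0$ and $m\in\mathbb R$ there is an affine bijection $\tau$ of $C$ with $\Psi\circ\tau=k\Psi+m$. Then $u$ is affine.*

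**Proof.** Here $J=\mathbb R$, and relabelling by $v\mapsto kv+m$ is a bijection on the set of schemes. By (5), the ratio
$$r=\frac{u(v+2\ell)-u(v+\ell)}{u(v+\ell)-u(v)}$$
depends neither on $v$ nor on $\ell>0$. The increments of $u$ over four consecutive intervals of length $\ell$ are proportional to $1,r,r^2,r^3$. Using the length $2\ell$, we get $r=(r^2+r^3)/(1+r)=r^2$. So $r=1$, and the continuous function $u$ is affine. ∎

## 4 The representation theorem

Let $\Phi$ be a function of the law of a pair $(X,Y)$, where $Y$ takes values in a prescribed interval that may depend on $X$. We say that $\Phi$ *accepts fair gambles* if
$$\Phi(X,Y)\le\Phi(X,Y')\qquad\text{whenever}\qquad\mathbb E(Y'\,|\,X,Y)\ge Y.$$
Fairness is measured here in the units of $Y$. If these units are a concave function of money, the condition is compatible with risk aversion.

**Theorem 2** *Let $U$ be a continuous valuation of horizon $T\ge2$ that is consistent at date 1. The following are equivalent.*

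*(i) $U$ is information monotone.*

*(ii) For each $x\in\mathbb R$ there is a scale $u_x$ on the range of $U_x$ such that $W_x=u_x\circ U_x$ is a planning value, and*
$$U(I,\mathbb F)=\Phi\big(I_1,W_{I_1}(\xi)\big), \tag{6}$$
*where $\Phi$ accepts fair gambles.*

*Under (i), one can take for $u_x$ the scale that Theorem 1 associates with $\Psi=U_x$.*

**Proof.** (i) ⇒ (ii). Let $J_x$ be the range of $U_x$. Two nested distributions that give the same law to $(I_1,U_{I_1}(\xi))$ can be written with common weights, equal incomes and equal continuation values. By consistency they have the same value. Thus $U$ is a function $\Phi^0$ of this law.

The function $\Phi^0$ is defined on all finitely supported laws on $\{(x,v):v\in J_x\}$. It does not decrease when values $v$ are raised. It is continuous on segments, and $\Phi^0(\delta_{(x,v)})=v$.

Fix $x$. Write $v\preceq\rho$ if
$$\Phi^0\big((1-\theta)\nu+\theta\,\delta_{(x,v)}\big)\le\Phi^0\big((1-\theta)\nu+\theta\,\delta_x\otimes\rho\big) \tag{7}$$
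for every law $\nu$ in the domain and every $\theta\in[0,1]$. Such comparisons against every background are used in [2].

We verify the hypotheses of Theorem 1 for $\Psi=U_x$ on $C=\mathcal N_{T-1}$. Condition (R1) follows from the monotonicity of $\Phi^0$ and the case $\theta=1$. Condition (R2) follows by replacing the atoms one at a time. Condition (R3) follows from continuity on segments.

For (R4), consider a model with two branches, which are distinguished at date 1. The first has probability $1-\theta$ and realizes $\nu$. On the second, $I_1=x$, and a coin selects the future $\xi_0$ or $\xi_1$ with probabilities $1-p$ and $p$. If the coin is announced at date 2, the value of this model is the left side of (7), with $v=U_x((1-p)\xi_0+p\xi_1)$. If it is announced at date 1, the value is the right side, with $\rho=(1-p)\delta_{U_x(\xi_0)}+p\delta_{U_x(\xi_1)}$. So (R4) follows from (i).

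Let $u_x$ be the scale of Theorem 1. Then $W_x=u_x\circ U_x$ is convex by (a). It is information monotone because $U_x$ is. By Lemma 1 it is a planning value.

Put $\Phi(X,Y)=\Phi^0(\operatorname{Law}(X,u_X^{-1}(Y)))$, so that (6) holds. Suppose that $\mathbb E(Y'|X,Y)\ge Y$. Replace each atom of the law of $(X,Y)$ in turn by the conditional law of $(X,Y')$ given that atom. By (b), none of these steps lowers $\Phi$. So $\Phi$ accepts fair gambles.

(ii) ⇒ (i). Let $\mathcal F_t\subseteq\mathcal G_t$ for all $t$. Let $Y$ and $Y'$ be the variables $W_{I_1}(\xi)$ computed with $\mathbb F$ and with $\mathbb G$.

Fix an atom $B$ of $\mathcal F_1$ of positive probability, with $I_1=x$ on $B$. Under $\mathbb P(\cdot|B)$, replacing $(\mathcal F_2,\dots,\mathcal F_T)$ by $(\mathcal G_2,\dots,\mathcal G_T)$ does not lower $W_x$. Since $\mathcal G_1\subseteq\mathcal G_2$, the nested distribution so obtained is the mixture of those belonging to the atoms of $\mathcal G_1$ in $B$. The convexity of $W_x$ therefore gives $Y\le\mathbb E(Y'|\mathcal F_1)$.

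As $I_1$ and $Y$ are $\mathcal F_1$-measurable, $Y\le\mathbb E(Y'|I_1,Y)$. Now (6) gives $U(I,\mathbb F)\le U(I,\mathbb G)$. ∎

This yields a description of planning values that mentions neither expectations nor convexity.

**Corollary 1** *A continuous valuation $V$ is a planning value in some scale if and only if it is a continuation of a continuous, information monotone valuation that is one period longer and consistent at date 1.*

**Proof.** The "if" part is contained in Theorem 2. Conversely, let $u\circ V$ be a planning value, and put $U=u^{-1}\big(\mathbb E\,u(V(\xi))\big)$. This valuation is consistent at date 1, and $U_x=V$ for all $x$.

It is also continuous. Indeed, each atom $B$ of $\mathcal F_1$ contributes to the expectation $\mathbb P(B)$ times a continuous, hence bounded, function of $\mathbb P(\cdot|B)$. By Theorem 2, $U$ is information monotone. ∎

The existence of a scale restricts the first period, whatever is done in the later ones. Fix the first income $x$. Let $U[v]$ be the value of receiving $x$ at date 1, the sure amount $v$ at date $T$, and nothing else. Let $U[v\pm\varepsilon]$ be the value when a fair coin, announced at date 1, changes the last payment to $v+\varepsilon$ or $v-\varepsilon$.

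**Theorem 3** *Let $U$ be a continuous, information monotone valuation that is consistent at date 1. Suppose that $U[v\pm\varepsilon]\le U[v]$ for all $v$ and $\varepsilon$. Then for almost every $v$ there is a constant $L$ such that*
$$U[v-L\varepsilon^2]\le U[v\pm\varepsilon]\qquad\text{for all small }\varepsilon>0.$$

**Proof.** Let $g(v)=u_x(U[v])$, which is strictly increasing, and put $\bar g=\frac12\big(g(v+\varepsilon)+g(v-\varepsilon)\big)$. Since $\Phi$ accepts fair gambles,
$$u_x^{-1}(\bar g)\le U[v\pm\varepsilon]\le U[v].$$
Hence $\bar g\le g(v)$. So $g$ is midpoint concave and, being monotone, concave.

At almost every $v$, the function $g$ has a second order Taylor expansion, with $g'(v)>0$. At such a point $\bar g\ge g(v)-M\varepsilon^2$ for some $M\ge0$ and all small $\varepsilon$. For $L=M/g'(v)$, concavity gives $g(v-L\varepsilon^2)\le g(v)-M\varepsilon^2\le\bar g$. Applying $u_x^{-1}$ completes the proof. ∎

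The risk premium is thus at most of the order of the variance. First order risk aversion in the sense of Segal and Spivak [22] cannot hold on any interval of wealth levels.

## 5 Consistency at every date

If consistency holds at all dates, the planning problem can be solved by a recursion in the scalar value. Call $h$ an *elementary payoff* if
$$h(y,w)=\max\{\alpha_k+\beta_kw:\ y_k=y\} \tag{8}$$
for finitely many real triples $(y_k,\alpha_k,\beta_k)$ with $\beta_k\ge0$. The maximum of the empty set is $-\infty$. Having seen the income $y$, the planner thus chooses a reward $\alpha_k$ and a weight $\beta_k$ for the future.

Let $\xi_t$ be the nested distribution of the incomes after date $t$, given $\mathcal F_t$. Given scales $u_x$ for all histories, put
$$W_t=u_x(U_x(\xi_t)),\qquad x=(I_1,\dots,I_t),\quad 1\le t<T,$$
and $W_T=0$.

**Theorem 4** *Let $U$ be a continuous valuation of horizon $T\ge2$ that is consistent at every date. It is information monotone if and only if there are scales $u_x$ and sets $\mathcal H_x$ of elementary payoffs such that, in every model,*
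$$W_t=\max_{h\in\mathcal H_{(I_1,\dots,I_t)}}\mathbb E\big(h(I_{t+1},W_{t+1})\,\big|\,\mathcal F_t\big),\qquad t=1,\dots,T-1, \tag{9}$$
*and $U=\Phi(I_1,W_1)$, where $\Phi$ accepts fair gambles.*

**Proof.** Suppose that the representation holds, and let $\mathbb G$ be finer than $\mathbb F$. We show by backward induction that $W_t^{\mathbb F}\le\mathbb E(W_t^{\mathbb G}|\mathcal F_t)$. This is trivial for $t=T$. Assume it for $t+1$. Each $h$ is convex and nondecreasing in $w$, so Jensen's inequality and (9) give
$$\mathbb E\big(h(I_{t+1},W^{\mathbb F}_{t+1})\,|\,\mathcal F_t\big)\le\mathbb E\big(h(I_{t+1},W^{\mathbb G}_{t+1})\,|\,\mathcal F_t\big)\le\mathbb E(W_t^{\mathbb G}|\mathcal F_t).$$
Maximizing over $h$ completes the induction. The case $t=1$ gives information monotonicity.

Conversely, apply Theorem 2 to $U$ and to all its continuations of horizon at least 2. This yields $\Phi$ and the scales. Fix a history $x$ of length $t$ with $1\le t\le T-2$. Then $u_x\circ U_x$ is a function $H$ of the law of $(I_{t+1},W_{t+1})$, and $H$ accepts fair gambles. The function $u_x\circ U_x$ is convex, and this law depends affinely on the nested distribution. So $H$ is convex.

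Fix a law $\nu=\sum_kp_k^0\delta_{(y_k,w_k)}$ in the domain of $H$, with all $p_k^0>0$. Let $Y_k$ be the open interval of possible values of $W_{t+1}$ after the history $(x,y_k)$. Define
$$G(p,z)=H\Big(\sum_{k:\,p_k>0}p_k\,\delta_{(y_k,\,z_k/p_k)}\Big)$$
on the convex set of pairs $(p,z)$ such that $p$ is a probability vector and $z_k\in p_kY_k$ for all $k$.

The function $G$ is nondecreasing in $z$. It is also convex. Indeed, the mixture of the laws belonging to two pairs is obtained by a fair gamble from the law belonging to the mixture of the pairs, and $H$ is convex.

The point $p=p^0$, $z_k=p_k^0w_k$ is relatively interior. So $G$ has a supporting affine function $\sum_k(\alpha_kp_k+\beta_kz_k)$ there, and $\beta_k\ge0$ by monotonicity. Define $h$ by (8). Then $\int h\,d\nu\ge H(\nu)$.

On the other hand, let $(X,Y)$ have any law in the domain of $H$ with $\mathbb Eh(X,Y)>-\infty$. Let $\kappa$ be an index attaining the maximum in $h(X,Y)$. Put $p_k=\mathbb P(\kappa=k)$ and $z_k=\mathbb E(Y1_{\{\kappa=k\}})$. Since $H$ accepts fair gambles,
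$$\mathbb Eh(X,Y)=\sum_k(\alpha_kp_k+\beta_kz_k)\le G(p,z)\le H(X,Y).$$
Hence (9) holds with the set $\mathcal H_x$ of the payoffs obtained from all $\nu$.

For $t=T-1$, the function $u_x\circ U_x$ is convex in the law of $I_T$. The same argument applies without the variables $z$, and with $\beta_k=0$. ∎

## 6 Coherent valuations

Call a valuation *coherent* if, on each filtered space, it is nondecreasing, superadditive and positively homogeneous in $I$, and
$$U(I_1+b_1,\dots,I_T+b_T)=U(I)+\sum_{t=1}^Tc_tb_t\qquad\text{for all }b\in\mathbb R^T.$$
The constants $c_t$ do not depend on the model, and $c_T>0$. The corresponding risk measure, as in [18], is $\sum_tc_t\mathbb EI_t-U(I)$.

Let $\varphi_t(X)$ be the value of a single payment $X$ at date $t$ when nothing is learned before $t$. Let $\varphi_t(X|\mathcal F)$ be this functional evaluated at the conditional law of $X$ given $\mathcal F$.

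**Theorem 5** *Let $U$ be a continuous coherent valuation of horizon $T\ge2$, and let $U_0$ be its continuation after the income 0.*

*(a) If $U$ is information monotone and consistent at date 1, then $U_0$ itself is a planning value, and*
$$U(I,\mathbb F)=\varphi_1(I_1)+\mathbb E\,U_0(\xi).$$

*(b) $U$ is information monotone and consistent at every date if and only if*
$$U(I,\mathbb F)=\sum_{t=1}^T\mathbb E\,\varphi_t(I_t|\mathcal F_{t-1}) \tag{10}$$
*and $\varphi_2,\dots,\varphi_T$ are convex functions of the law.*

**Proof.** (a) We have $U_x=c_1x+U_0$. Multiplying all incomes by $k>0$ and adding a constant to the last one is an affine bijection of $\mathcal N_{T-1}$. By coherence these maps satisfy the hypothesis of Lemma 2. So in Theorem 2 we may take every $u_x$ to be the identity. In particular, $U_0$ is a planning value.

For $\mathcal F_1$-measurable $X$ and $Y$, put $D(X,Y)=U(X,0,\dots,0,Y/c_T)$. Consistency gives $U(I,\mathbb F)=D(I_1,U_0(\xi))$. Acceptance of fair gambles gives $D(0,Y)\ge\mathbb EY$ for every $Y$. By superadditivity,
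$$D(X,Y)\ge D(X,0)+D(0,Y)\ge D(X,0)+\mathbb EY,$$
$$D(X,0)\ge D(X,Y)+D(0,-Y)\ge D(X,Y)-\mathbb EY.$$
Hence $D(X,Y)=\varphi_1(X)+\mathbb EY$.

(b) The continuation $U_0$ inherits all hypotheses, so (10) follows from (a) by induction. For $t\ge2$, the functional $\varphi_t$ is the restriction of a planning value to a single payment at its first date. So it is convex in the law.

Conversely, (10) is consistent at every date. Convexity gives
$$\varphi_t(I_t|\mathcal F_{t-1})\le\mathbb E\big(\varphi_t(I_t|\mathcal G_{t-1})\,\big|\,\mathcal F_{t-1}\big)$$
for $t\ge2$ and $\mathcal F_{t-1}\subseteq\mathcal G_{t-1}$. This is information monotonicity. ∎

We now recall the functional of [18]. Let $c_1\ge\dots\ge c_T\ge c_{T+1}=d\ge0$ and $q_t\ge c_t$. The consumption $a_t$ is $\mathcal F_{t-1}$-measurable. The surplus $K_t$ and the shortfall $M_t$ are the positive and negative parts of $K_{t-1}+I_t-a_t$, with $K_0=0$. The functional is
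$$U^{q}(I,\mathbb F)=\max_a\ \mathbb E\Big[\sum_{t=1}^T(c_ta_t-q_tM_t)+dK_T\Big].$$
After the substitution $b_t=a_t-K_{t-1}$, the expression in brackets becomes
$$\sum_{t=1}^T\Big(c_{t+1}I_t+(c_t-c_{t+1})b_t-(q_t-c_{t+1})[I_t-b_t]^-\Big).$$
Recall that $\mathrm{CV@R}_\beta(X)=\max_b\{b-\beta^{-1}\mathbb E[X-b]^-\}$ for $0<\beta\le1$ [19]. With
$$q_t=c_{t+1}+(c_t-c_{t+1})/\beta_t, \tag{11}$$
we obtain the known formula (cf. [17])
$$U^{q}(I,\mathbb F)=\sum_{t=1}^T\Big(c_{t+1}\mathbb EI_t+(c_t-c_{t+1})\,\mathbb E\,\mathrm{CV@R}_{\beta_t}(I_t|\mathcal F_{t-1})\Big).$$

Two more axioms lead from (10) to these functionals. Call $U$ *comonotone additive* if it is additive on any two comonotone payments made at the same date. Call it *impatient* if postponing a nonnegative $\mathcal F_t$-measurable amount from date $t<T$ to date $t+1$ never increases it.

**Theorem 6** *A valuation of horizon $T\ge2$ is continuous, coherent, information monotone, consistent at every date, comonotone additive and impatient if and only if*
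$$U(I,\mathbb F)=\sum_{t=1}^T\Big(c_{t+1}\mathbb EI_t+(c_t-c_{t+1})\int\mathbb E\,\mathrm{CV@R}_\beta(I_t|\mathcal F_{t-1})\,m_t(d\beta)\Big), \tag{12}$$
*where $c_1\ge\dots\ge c_T>c_{T+1}=0$ and the $m_t$ are probability measures on $(0,1]$. Equivalently, $U$ is an average of the functionals $U^q$ with $d=0$ over the shortfall costs (11).*

**Proof.** Suppose that $U$ has the listed properties. Then (10) holds. Put $c_{T+1}=0$ and $\chi_t=\varphi_t-c_{t+1}\mathbb E$. For $t<T$ and $Y\ge0$, impatience and (10) give
$$\varphi_t(X)\ge\varphi_t(X-Y)+c_{t+1}\mathbb EY.$$
So $\chi_t$ is nondecreasing. The same holds for $\chi_T=\varphi_T$. In particular, $\chi_t(1)=c_t-c_{t+1}\ge0$.

The rest is Kusuoka's one-period argument [13]. Put $\psi(p)=\chi_t(1_B)$, where $\mathbb P(B)=p$. This function is continuous and nondecreasing, with $\psi(0)=0$. Comonotone additivity and superadditivity give
$$\chi_t(1_{B\cup B'})+\chi_t(1_{B\cap B'})=\chi_t(1_B+1_{B'})\ge\chi_t(1_B)+\chi_t(1_{B'}).$$
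So $\psi$ is midpoint convex, and hence convex. It therefore has a representation
$$\psi(p)=(c_t-c_{t+1})\int\beta^{-1}[p-1+\beta]^+\,m_t(d\beta)$$
with a probability measure $m_t$ on $(0,1]$. The integrand is $\mathrm{CV@R}_\beta(1_B)$.

Every random variable with finitely many values is a constant plus a positive combination of indicators of nested events. Hence $\chi_t=(c_t-c_{t+1})\int\mathrm{CV@R}_\beta\,m_t(d\beta)$, which proves (12).

Conversely, (12) inherits coherence and comonotone additivity from $\mathrm{CV@R}$. It is continuous by dominated convergence. Each $\mathrm{CV@R}_\beta$ is a maximum of affine functions of the law, so Theorem 5(b) gives consistency and information monotonicity. Finally, postponing $Y\ge0$ from $t$ to $t+1$ lowers term $t$ by at least $c_{t+1}\mathbb EY$ and raises term $t+1$ by exactly $c_{t+1}\mathbb EY$. So $U$ is impatient. ∎

## 7 Examples

**Example 1** Consider Artzner's example from [18], with one toss of a fair coin at each of three dates. One stream pays 1 at date 3 if heads are in the majority. The other pays 1 if the third toss is heads. Concealing the first two tosses gives the first stream the nested distribution of the second.

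Value both streams by nesting $\mathrm{CV@R}_{2/3}$. On a fair toss this functional gives weight $1/4$ to the better outcome and $3/4$ to the worse. The second stream has value $1/4$. The first has value
$$3\cdot\Big(\frac14\Big)^2\cdot\frac34+\Big(\frac14\Big)^3=\frac5{32}<\frac14.$$
The more predictable stream is ranked lower.

The defect cannot be repaired by changing the later stages within the class of continuous valuations. If the first stage applies $\mathrm{CV@R}_\beta$ with $\beta<1$ to the sure equivalent of the future, then $U[v\pm\varepsilon]=U[v-\kappa\varepsilon]$ for some $\kappa>0$. Theorem 3 excludes this.

**Example 2** Let $e(X)$ be the expectile defined by $\mathbb E[X-e]^+=2\,\mathbb E[X-e]^-$. It is continuous, translation equivariant and positively homogeneous. As a function of the law, it has convex sublevel sets. For
$$\mu_0=\tfrac13\delta_0+\tfrac23\delta_2,\qquad\mu_1=\tfrac12\delta_0+\tfrac12\delta_6$$
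one finds
$$e(\mu_0)=1,\qquad e(\mu_1)=2,\qquad e\big(\tfrac12\mu_0+\tfrac12\mu_1\big)=\tfrac{26}{17}>\tfrac32.$$
So $e$ is not convex in the law.

By Theorem 2 and Lemma 2, $e$ is not a continuation of any continuous, information monotone valuation of horizon 2 that is consistent at date 1, whatever its first stage may be. By Corollary 1, $e$ is not a planning value in any scale.

The valuation $U=e(I_2)$, which ignores the filtration, is continuous and information monotone, and its continuation is $e$. Hence consistency cannot be omitted from Theorem 2.

**Example 3** Let $T=2$ and $Y=\mathbb E(I_2|\mathcal F_1)$. Let $U$ be the mean of the upper half of the distribution of $Y$, that is,
$$U=\min_b\{b+2\,\mathbb E[Y-b]^+\}.$$
This valuation is continuous, consistent at date 1 and of the form (6). So it is information monotone.

It has the value 1 when $Y$ has the law $\delta_1$, and also when $Y$ has the law $\frac78\delta_0+\frac18\delta_4$. On their equal mixture it has the value $11/8$. Thus $U$ is not convex in any scale. The first period cannot in general be absorbed into the planning problem.

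**Example 4** Let $T=2$, and let $U$ be the largest value that $I_2$ takes with positive probability. This valuation is information monotone and consistent at date 1, but not continuous.

For any scale $u$, the function $u\circ U_x$ has on $(1-p)\delta_0+p\delta_1$ the value $u(0)$ for $p=0$ and the value $u(1)$ for $p>0$. This is not convex in $p$. Hence continuity cannot be omitted from Theorem 2.
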